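# Monotone Tree Boosting: The Price of a Correct Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient boosted trees are often required to be monotone in their features, and standard implementations guarantee this by making every tree monotone. It has not been known what this costs when the regression function really is monotone. We determine the cost in two settings. For $d$ binary features, we characterize exactly which symmetric functions are sums of monotone trees of a given depth, and we derive the limiting approximation error for equal-weight single-index targets. A monotone cubic polynomial that is a sum of depth-three trees requires monotone trees with $2^{(1-o(1))d}$ leaves, however many trees are used. Imposing the correct constraint therefore raises the sample size needed by boosting from polynomial to exponential. For continuous features in fixed dimension $d\ge2$, we obtain the sharp approximation and minimax rates in terms of the number of leaves. Our lower bounds hold for every learning rate, splitting rule and stopping time.

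## 1 INTRODUCTION

In credit scoring, insurance and medicine, a prediction often has to move in a known direction with each feature. Boosted trees (Friedman, 2001) are a standard model in these fields, and the common libraries offer monotonicity as an option. The usual expectation is that a correct shape constraint reduces variance and adds little bias.

**Boosting with Monotone Constraints** Monotonicity of a large ensemble is hard to check, whereas monotonicity of one tree is easy to enforce. XGBoost (Chen and Guestrin, 2016) and LightGBM (Ke et al., 2017) therefore constrain each tree separately. The same device appears in monotone Bayesian additive regression trees (Chipman et al., 2022) and in spline boosting (Hofner et al., 2016). Auguste et al. (2020) propose less conservative ways to enforce the constraint within a tree. A recent benchmark (arXiv:2512.17945) attributes the observed loss of accuracy mainly to constraints that disagree with the data.

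**Related Literature** Theory for such componentwise constraints exists mainly for neural networks. One hidden layer with positive weights cannot approximate all monotone functions (Daniels and Velikova, 2010). Deeper networks can, but they may have to be much larger than unrestricted ones (Mikulincer and Reichman, 2022). Fang et al. (2021) study positive combinations of orthant indicators, which are special monotone trees. Locatello et al. (2017) study greedy optimization over a given cone, but not which functions the cone contains.

Closest to our binary results is the linear lower bound of Kaniewski et al. (2015) on the depth needed to write a nonnegative quadratic exactly as a sum of nonnegative trees. Bounds of this kind apply to the discrete derivatives of a monotone ensemble. Differentiation can double the depth of a tree, however, so this route stops at depth $d/2$.

**Problem Statement** Unconstrained boosting can compensate for small trees by adding more of them. Does this remain true when every tree is monotone and the target is monotone too? If not, how large must the trees be? To our knowledge, neither question has been answered.

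**Our Contributions** We answer the first question negatively and give sharp answers to the second. We obtain:

1. An exact description of the symmetric sums of monotone trees of each depth on binary features.
2. The limiting error for equal-weight single-index targets, including trees of exponential size.
3. An exponential gap in sample size between constrained and unconstrained boosting.
4. Sharp approximation and minimax rates for continuous features.

Section 4 evaluates the error in two examples. Proofs are in the supplementary material.

## 2 BACKGROUND

### 2.1 Notation

The feature space is $\{0,1\}^d$ or $[0,1]^d$, and $\|\cdot\|$ is the $L_2$ norm under the uniform distribution. A function is *monotone* if it is nondecreasing in each coordinate. We write $|x|=x_1+\dots+x_d$. For binary features, we set $z_j=2x_j-1$ and $S_d=d^{-1/2}\sum_jz_j$. The average of $g$ over all permutations of the features is $\bar g$, and $g$ is *symmetric* if $g=\bar g$.

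Let $Z$ be standard normal, with law $\gamma$, density $\varphi$ and distribution function $\Phi$. The $N(0,v)$ density is $\varphi_v$. Functions on $\mathbb R$ are measured in $L_2(\gamma)$. In all these spaces,
$$\operatorname{err}(f,\mathcal C)=\inf_{g\in\mathcal C}\|f-g\|^2 .$$
Training data are $n$ independent pairs with uniform features and $y=f(x)+\varepsilon$, where the noise is independent and standard normal.

### 2.2 Monotone Tree Ensembles

A *tree* is a function that is constant on the leaves of a recursive partition by splits $x_j\le c$. Let $\mathcal D(D)$ be the set of finite sums of monotone trees of depth at most $D$. Let $\mathcal L(L)$ be the set of finite sums of monotone trees with at most $L$ leaves. The number of trees and their leaf values are unrestricted. Both sets are convex cones containing all constants, and
$$\mathcal L(D+1)\subseteq\mathcal D(D)\subseteq\mathcal L(2^D).$$
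Decomposing each tree into its upper level sets writes every ensemble as
$$g=c+\sum_hw_h\,h,\qquad w_h>0,\tag{1}$$
where each $h$ is a nonconstant monotone $\{0,1\}$-valued tree within the same size limit.

### 2.3 Boosting with Monotone Constraints

**Algorithm 1** (Monotone tree boosting)

1. Set $g^{[0]}=0$ and choose a step size $\nu\in(0,1]$.
2. In round $k$, let $T^{[k]}$ be a least squares fit to the residuals of $g^{[k-1]}$ among monotone trees of the permitted size.
3. Set $g^{[k]}=g^{[k-1]}+\nu T^{[k]}$, and repeat from step 2 until a stopping rule applies.

*Unconstrained boosting* drops monotonicity in step 2. All iterates of Algorithm 1 lie in $\mathcal D(D)$ or $\mathcal L(L)$. This remains true with other losses, heuristic splits, subsampling, leaf penalties and positive reweighting of earlier trees. A lower bound on the approximation error therefore holds for all these variants and for every training sample.

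## 3 THEORETICAL PROPERTIES OF MONOTONE TREE ENSEMBLES

### 3.1 Binary Features

#### 3.1.1 Warm Up: Depth Two

On $\{0,1\}^d$, the sums of unconstrained trees of depth $D$ are the polynomials of degree at most $D$. For $D=2$, constraining each tree costs nothing. The function $f=c+\sum_ia_iz_i+\sum_{i<j}a_{ij}z_iz_j$, with $a_{ji}=a_{ij}$, is monotone exactly when $a_i\ge\sum_{j\ne i}|a_{ij}|$ for all $i$. In that case
$$f=c+\sum_{i<j}\big(|a_{ij}|(z_i+z_j)+a_{ij}z_iz_j\big)+\sum_i\Big(a_i-\sum_{j\ne i}|a_{ij}|\Big)z_i ,$$
and every term is a monotone tree of depth at most two. We will see that nothing similar holds at depth three.

#### 3.1.2 Arbitrary Depth

For $1\le D\le d$ and $q=(q_0,\dots,q_D)$, define
$$(B_Dq)(x)=\binom dD^{-1}\sum_{I\subseteq\{1,\dots,d\},\ |I|=D}q_{|x_I|}.$$
This is the mean output of a rule that reads $D$ random features and counts the ones among them. Trees are more flexible, since they choose features adaptively. After symmetrization, this flexibility disappears.

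**Theorem 1.** *For $1\le D\le d$,*
$$\{\bar g:g\in\mathcal D(D)\}=\{B_Dq:\ q_0\le q_1\le\dots\le q_D\}\subseteq\mathcal D(D).$$
*In particular, a symmetric function lies in $\mathcal D(D)$ if and only if it equals $B_Dq$ for a nondecreasing $q$.*

**Remark 1.** Suppose that the law of $(x,y)$ is invariant under permutations of the features and that the loss is convex. By Jensen's inequality, $\bar g$ has no larger risk than $g$. The best risk in $\mathcal D(D)$ is thus the value of a convex problem in $D+1$ ordered variables. For unconstrained trees, the same problem arises without the ordering. Constraining each tree makes the *coefficients* $q$ monotone, which is much stronger than making $B_Dq$ monotone.

**Corollary 1.** *For even $d\ge4$, the monotone function $S_d^3$ is a sum of trees of depth three, but $\operatorname{err}(S_d^3,\mathcal D(d-1))>0$.*

This is the largest possible gap, since every monotone function is a single monotone tree of depth $d$.

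#### 3.1.3 Single-Index Targets in High Dimension

Corollary 1 leaves open whether the error is appreciable, and whether deep trees with few leaves could avoid it. We settle both points for targets $\sigma(S_d)$.

For $\alpha\in[0,1)$, let $\mathcal K_\alpha$ consist of those $\psi\in L_2(\gamma)$ that have a continuously differentiable version with
$$\psi'\varphi=\rho*\varphi_{1-\alpha}\quad\text{for some finite measure }\rho\ge0 .\tag{2}$$

**Theorem 2.** *Let $\sigma$ be nondecreasing with $|\sigma(s)|\le Ce^{C|s|}$, put $f_d=\sigma(S_d)$, and let $d\to\infty$.*

*(a) If $1\le D_d=o(\sqrt d)$, then*
$$\operatorname{err}(f_d,\mathcal D(D_d))\to\operatorname{Var}\sigma(Z)-\big(\mathbb E[Z\sigma(Z)]\big)^2 ,$$
*which is the limiting error of a linear model.*

*(b) If $D_d/\sqrt d\to\infty$ and $D_d/d\to\alpha\in[0,1)$, then*
$$\operatorname{err}(f_d,\mathcal D(D_d))\to\operatorname{err}(\sigma,\mathcal K_\alpha).$$

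*(c) If $L_d/\sqrt d\to\infty$ and $(\log_2L_d)/d\to\alpha\in[0,1)$, then*
$$\operatorname{err}(f_d,\mathcal L(L_d))\to\operatorname{err}(\sigma,\mathcal K_\alpha).$$

*The cone $\mathcal K_\alpha$ is closed, so the last two limits vanish if and only if $\sigma\in\mathcal K_\alpha$.*

**Remark 2.** For unconstrained trees of fixed depth $D$, the limiting error is $\sum_{k>D}\langle\sigma,H_k\rangle^2$, where $H_k$ are the orthonormal Hermite polynomials (see Lemma 1). Any prescribed accuracy is then reached at a depth that does not depend on $d$.

**Corollary 2.** *Let $f_d=\sigma(S_d)$.*

*(a) If $\sigma(s)$ is $s^3$, $\operatorname{sign}(s)$, $\max(s,0)$ or $1/(1+e^{-s})$, then $\operatorname{err}(\sigma,\mathcal K_\alpha)>0$ for all $\alpha<1$. Vanishing error thus requires $2^{(1-o(1))d}$ leaves and depth $(1-o(1))d$.*

*(b) If $\sigma(s)=\Phi(\tau s)$ with $\tau>0$, then $\sigma\in\mathcal K_\alpha$ if and only if $\alpha\ge\tau^2/(1+\tau^2)$.*

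*(c) For the sign, logistic and probit functions above, ensembles of monotone trees with $2^{o(d)}$ leaves are asymptotically no more accurate than ensembles of stumps.*

Tree learners normally require a training point in each leaf. A bound on the number of leaves is then a bound on the sample size.

**Corollary 3.** *Let $f=S_d^3$.*

*(a) If $n/(d^3\log d)\to\infty$, then with probability tending to one, unconstrained boosting with depth three converges to a limit $\hat g$, and $\|\hat g-f\|^2=O_P(d^3/n)$.*

*(b) For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. For all large $d$ and all samples of size $n\le2^{\alpha d}$, every sum $\hat g$ of monotone trees with a training point in each leaf satisfies $\|\hat g-f\|^2\ge c_\alpha$.*

### 3.2 Continuous Features

We now fix $d\ge2$ and consider $[0,1]^d$. Sums of unconstrained trees with $d+1$ leaves include all linear combinations of orthant indicators, so they are dense in $L_2$. Under the constraint, no fixed number of leaves suffices.

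Let $\mathcal H^1$ be the class of 1-Lipschitz functions bounded by one in absolute value. For $\beta\in(1,2]$, let $\mathcal H^\beta$ consist of its members whose gradient is $(\beta-1)$-Hölder with constant one. Let $\mathcal M^\beta$ be the set of monotone functions in $\mathcal H^\beta$. Constants in $\asymp$ depend only on $d$ and $\beta$.

**Theorem 3.** *For $\beta\in[1,2]$,*
$$\sup_{f\in\mathcal M^\beta}\operatorname{err}(f,\mathcal L(L))\asymp L^{-2\beta/(d-1)} .$$
*Moreover, there is one infinitely differentiable monotone $f$ with $\operatorname{err}(f,\mathcal L(L))>0$ for every $L$.*

**Remark 3.** On a box, all monotone trees attain their extremes at the same two corners. Their ranges therefore add up to the range of the ensemble. The constraint thus acts as an $\ell_1$ bound on the tree weights, and further boosting rounds cannot relax it.

**Corollary 4.** *With the infimum taken over all estimators with values in $\mathcal L(L)$,*
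$$\inf_{\hat g}\sup_{f\in\mathcal M^\beta}\mathbb E\|\hat g-f\|^2\asymp n^{-2\beta/(2\beta+d)}+L^{-2\beta/(d-1)} .$$
*The unrestricted minimax rate is attainable if and only if $L\gtrsim n^{(d-1)/(2\beta+d)}$.*

## 4 NUMERICAL EXAMPLES

The values in this section are evaluations of closed formulas.

### 4.1 Four Features

Let $f=(z_1+\dots+z_4)^3$, which has variance $544$. By Theorem 1 and reflection symmetry, its best approximation in $\mathcal D(3)$ has $q=(-b,-a,a,b)$ with $0\le a\le b$. The error is
$$\tfrac18(64-b)^2+\tfrac12\big(8-\tfrac14(3a+b)\big)^2 .$$
Its minimum is $25.6$, attained at $a=0$ and $b=57.6$. Unconstrained trees of the same depth fit $f$ exactly.

### 4.2 Majority Vote

For the sign function, the limit in Theorem 2 is explicit.

**Proposition 1.** *For $\alpha\in(0,1)$,*
$$\operatorname{err}(\operatorname{sign},\mathcal K_\alpha)=1-\frac2\pi\,\frac{(\arcsin\sqrt\alpha)^2}{\arcsin\alpha}.$$

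The table compares this with Remark 2. In high dimension, unconstrained trees of depth five outperform monotone trees of depth $d/2$.

| Leaves per monotone tree | Limiting error | Depth per unconstrained tree | Limiting error |
|---|---|---|---|
| $2^{o(d)}$ | 0.363 | 1 | 0.363 |
| $2^{d/4}$ | 0.309 | 3 | 0.257 |
| $2^{d/2}$ | 0.250 | 5 | 0.210 |
| $2^{3d/4}$ | 0.177 | 9 | 0.162 |

## 5 DISCUSSION

Requiring every tree to be monotone is much more restrictive than requiring their sum to be monotone. The resulting bias occurs for smooth targets that satisfy the constraint, and it persists with unlimited data and unlimited boosting rounds.

**Practical Implications** A loss of accuracy after switching on monotone constraints does not show that the assumed directions are wrong. A tree size tuned without constraints may be too small with them. One way to avoid this bias is to impose monotonicity on the fitted function as a whole, for example by rearrangement (Chernozhukov et al., 2009), although this can be expensive in high dimension.

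**Future Research** Our upper bounds concern the model class. We do not claim that Algorithm 1 attains them, since greedy methods with only positive steps can stall (Locatello et al., 2017). Our lower bounds concern estimation of the function represented by the ensemble. They do not cover ranking, or models with a learned outer link, for which stumps suffice on single-index targets. An analogue of Theorem 1 for unequal feature weights also remains open.

## References

- Auguste, C., Malory, S. and Smirnov, I. (2020). A better method to enforce monotonic constraints in regression and classification trees. arXiv:2011.00986.
- Chen, T. and Guestrin, C. (2016). XGBoost: A scalable tree boosting system. *KDD*.
- Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96.
- Chipman, H., George, E., McCulloch, R. and Shively, T. (2022). mBART: Multidimensional monotone BART. *Bayesian Analysis* 17.
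- Daniels, H. and Velikova, M. (2010). Monotone and partially monotone neural networks. *IEEE Trans. Neural Networks* 21.
- Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49.
- Frankl, P. (1982). An extremal problem for two families of sets. *European J. Combin.* 3.
- Friedman, J. (2001). Greedy function approximation: A gradient boosting machine. *Ann. Statist.* 29.
- Grimmett, G. (1999). *Percolation*, 2nd ed. Springer.
- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Hofner, B., Kneib, T. and Hothorn, T. (2016). A unified framework of constrained regression. *Stat. Comput.* 26.
- Kahn, J., Saks, M. and Sturtevant, D. (1984). A topological approach to evasiveness. *Combinatorica* 4.
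- Kalai, G. (2002). Algebraic shifting. *Adv. Stud. Pure Math.* 33.
- Kaniewski, J., Lee, T. and de Wolf, R. (2015). Query complexity in expectation. *ICALP*.
- Ke, G. et al. (2017). LightGBM: A highly efficient gradient boosting decision tree. *NeurIPS*.
- Locatello, F., Tschannen, M., Rätsch, G. and Jaggi, M. (2017). Greedy algorithms for cone constrained optimization with convergence guarantees. *NeurIPS*.
- Lovász, L. (1977). Flats in matroids and geometric graphs. In *Combinatorial Surveys*. Academic Press.
- Mikulincer, D. and Reichman, D. (2022). Size and depth of monotone neural networks: Interpolation and approximation. *NeurIPS*.
- Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Schulte, R. and Rügamer, D. (2025). Additive model boosting: New insights and path(ologie)s. *AISTATS*.
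- Stanley, R. (1993). A combinatorial decomposition of acyclic simplicial complexes. *Discrete Math.* 120.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- *What's the price of monotonicity? A multi-dataset benchmark of monotone-constrained gradient boosting for credit PD* (2025). arXiv:2512.17945.

# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

### A.1 Symmetric Functions and Their Gaussian Limits

Let $P_{d,k}=\sum_{|I|=k}\prod_{j\in I}z_j$ and $\chi_{d,k}=\binom dk^{-1/2}P_{d,k}$. The functions $\chi_{d,0},\dots,\chi_{d,d}$ form an orthonormal basis of the symmetric functions on $\{0,1\}^d$.

Identify $q\in\mathbb R^{D+1}$ with the function $x\mapsto q_{|x|}$ on $\{0,1\}^D$. A random $D$-set contains a given $k$-set with probability $\binom Dk/\binom dk$, so
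$$B_DP_{D,k}=\frac{\binom Dk}{\binom dk}P_{d,k},\qquad B_D\chi_{D,k}=\sqrt{\frac{\binom Dk}{\binom dk}}\;\chi_{d,k}.\tag{3}$$
In particular, $B_D$ is injective.

Define $\iota_dg=\sum_{k\le d}\langle g,\chi_{d,k}\rangle H_k\in L_2(\gamma)$. This map is a contraction, and it is an isometry on symmetric functions. For $u\in\mathbb R$, put
$$E_{d,u}=\prod_j\Big(1+z_j\tanh\frac u{\sqrt d}\Big)=\frac{e^{uS_d}}{\cosh^d(u/\sqrt d)},\qquad E_u(s)=e^{us-u^2/2}=\sum_k\frac{u^k}{\sqrt{k!}}H_k(s).$$
We use the transforms $M_dg(u)=\langle g,E_{d,u}\rangle$ and $M\psi(u)=\langle\psi,E_u\rangle=\mathbb E\psi(Z+u)$. The first is the mean of $g$ when the features are independent Bernoulli variables with parameter
$$p(u)=1/(1+e^{-2u/\sqrt d}).$$
Note that $M_dg=M_d\bar g$ and $0<E_{d,u}\le e^{|u|\sqrt d}$.

**Lemma 1.** *If $\|g_d\|$ is bounded, then $\iota_dg_d$ converges weakly to $\psi\in L_2(\gamma)$ if and only if $M_dg_d\to M\psi$ pointwise. For $\sigma$ as in Theorem 2, $\iota_d\sigma(S_d)\to\sigma$ in norm.*

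*Proof.* The $k$th Hermite coefficient of $\iota_dE_{d,u}$ is $\binom dk^{1/2}\tanh^k(u/\sqrt d)$. It tends to $u^k/\sqrt{k!}$ and is no larger in absolute value. Hence $\iota_dE_{d,u}\to E_u$ in norm. The first claim follows because $M_dg_d(u)=\langle\iota_dg_d,\iota_dE_{d,u}\rangle$ and the $E_u$ span a dense subspace.

The function $\sigma$ is continuous almost everywhere, and $\mathbb Ee^{cS_d}\le e^{c^2/2}$ for all $c$. The central limit theorem and uniform integrability give $M_d\sigma(S_d)\to M\sigma$ and $\|\sigma(S_d)\|\to\|\sigma\|$. Weak convergence together with convergence of norms proves the second claim. ∎

For $r\in(0,1)$, the Gaussian noise operator $O_r$ multiplies $H_k$ by $r^k$. We use the standard identities (O'Donnell, 2014, Chapter 11)
$$MO_r\psi(u)=M\psi(ru),\qquad O_r\operatorname{sign}(s)=2\Phi\Big(\frac{rs}{\sqrt{1-r^2}}\Big)-1,\qquad\langle\operatorname{sign},O_r\operatorname{sign}\rangle=\frac2\pi\arcsin r.\tag{4}$$

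### A.2 The Limit Cones

Write $\Lambda_\rho(u)=\int e^{ut}\rho(dt)$. Let $\mathcal F_\alpha$ be the set of functions $F$ with $F'(u)=e^{-\alpha u^2/2}\Lambda_\rho(u)$, where $\rho\ge0$ and $\Lambda_\rho$ is finite on $\mathbb R$.

**Lemma 2.** *A function $\psi\in L_2(\gamma)$ lies in $\mathcal K_\alpha$ if and only if $M\psi\in\mathcal F_\alpha$, with the same measure $\rho$.*

*Proof.* Put $\psi_\rho(s)=\int_0^s(\rho*\varphi_{1-\alpha})/\varphi$. Direct integration gives $\mathbb E\psi_\rho'(Z+u)=e^{-\alpha u^2/2}\Lambda_\rho(u)$. By Tonelli's theorem, for $a<b$,
$$\mathbb E[\psi_\rho(Z+b)-\psi_\rho(Z+a)]=\int_a^be^{-\alpha u^2/2}\Lambda_\rho(u)\,du .$$
If $\psi=c+\psi_\rho\in L_2(\gamma)$, the left side is finite. The convex function $\Lambda_\rho$ is then finite everywhere, and $M\psi\in\mathcal F_\alpha$.

Conversely, let $M\psi\in\mathcal F_\alpha$ with measure $\rho$. The Gaussian tail bound gives
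$$\mathbb E|\psi_\rho(Z+u)|=\int_0^\infty\psi_\rho'(s)\,\mathbb P(Z+u>s)\,ds+\int_{-\infty}^0\psi_\rho'(s)\,\mathbb P(Z+u<s)\,ds\le C_u\,\mathbb E\psi_\rho'(Z+u)<\infty .$$
By the first display, $M\psi(u)-\mathbb E\psi_\rho(Z+u)$ equals a constant $c$. The two-sided Laplace transform of $(\psi-\psi_\rho-c)\varphi$ therefore vanishes, so $\psi=c+\psi_\rho$ almost everywhere. ∎

**Lemma 3.** *Let $F_m'=\kappa_m\Lambda_{\rho_m}$, where $\rho_m\ge0$, each $\Lambda_{\rho_m}$ is finite, and the continuous functions $\kappa_m$ converge locally uniformly to $e^{-\alpha u^2/2}$. If $F_m$ converges pointwise to a finite $F$, then $F\in\mathcal F_\alpha$. Its measure is a weak subsequential limit of the $\rho_m$.*

*Proof.* The integrals of $\Lambda_{\rho_m}$ over each bounded interval are bounded in $m$. By convexity, $\Lambda_{\rho_m}(u)\le\frac12\int_{u-1}^{u+1}\Lambda_{\rho_m}$, so the transforms are locally uniformly bounded. Thus the $\rho_m$ have bounded masses and bounded exponential moments of every order. Along a subsequence, they converge weakly to some $\rho$ and $\Lambda_{\rho_m}\to\Lambda_\rho$ pointwise. Dominated convergence in $F_m(b)-F_m(a)=\int_a^b\kappa_m\Lambda_{\rho_m}$ completes the proof. ∎

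Norm convergence implies pointwise convergence of the transforms $M\psi$. Lemmas 2 and 3 therefore show that $\mathcal K_\alpha$ is closed.

### A.3 Growth of Monotone Events

Let $h$ be a nonconstant monotone Boolean function of independent Bernoulli($p$) variables. Then $\log\mathbb E_ph/\log p$ is nonincreasing on $(0,1)$ (Grimmett, 1999, Theorem 2.38).

For fixed $u$, we have $-\log p(u)=\log2-u/\sqrt d+O(1/d)$. Hence $\log p(u+1)/\log p(u)\le1-1/\sqrt d$ for large $d$. Consequently, for $d\ge d_0(u)$ and all such $h$,
$$M_dh(u+1)\ge M_dh(u)^{1-1/\sqrt d}.\tag{5}$$

## B PROOFS AND DERIVATIONS

### B.1 Proof of Theorem 1

Symmetrization goes back to Minsky and Papert (1969). The main step is to show that it produces monotone coefficients. For trees without leaves deeper than $D$, this can also be deduced from the acyclicity of nonevasive complexes (Kahn et al., 1984) and results on face numbers of multiply acyclic complexes (Stanley, 1993; Kalai, 2002). We give a direct proof that also allows deeper leaves, as needed for Theorem 2(c). It uses the exterior product method for set pairs of Lovász (1977) and Frankl (1982).

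We may assume that no tree contains a split with an empty side. A leaf of depth $k$ then fixes exactly $k$ features.

**Lemma 4.** *Let $h$ be a monotone $\{0,1\}$-valued tree on $\{0,1\}^d$, and let $1\le D\le d$. Let $r$ be the indicator of the union of its leaves of depth greater than $D$. There are $0\le q_0\le\dots\le q_D\le1$ such that $|\bar h-B_Dq|\le\bar r$ pointwise.*

*Proof.* **Reduction to counting.** Cut the tree at depth $D$, and extend shorter branches to depth $D$ by querying unused features. This partitions the cube into cells $C_\omega$, indexed by the answer strings $\omega\in\{0,1\}^D$. Let $A_\omega$ and $N_\omega$ be the sets of features fixed to one and to zero in $C_\omega$. If $\omega$ has $k$ ones, then $|A_\omega|=k$ and $|N_\omega|=D-k$.

Call a cell *open* if it is an internal node of the original tree. Every other cell lies in a leaf and has *type* 0 or 1 according to the value of $h$. Let $n_k^*$, $n_k^0$ and $n_k^1$ count these cells among the strings with $k$ ones. The three counts add up to $\binom Dk$.

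The symmetrization of $\mathbf 1_{C_\omega}$ depends only on $k$. Denoting it by $b_k$, we have
$$\sum_kn_k^1b_k\le\bar h\le\sum_k(n_k^1+n_k^*)b_k,\qquad\bar r=\sum_kn_k^*b_k,\qquad B_Dq=\sum_k\binom Dkq_kb_k .$$
It therefore suffices to find a nondecreasing $q$ with
$$n_k^1\le\binom Dkq_k\le\binom Dk-n_k^0 .\tag{6}$$

**Choice of $q$.** Put $v_j=(1,j,\dots,j^{D-1})\in\mathbb R^D$ for $j=1,\dots,d$. Any $D$ of these vectors form a basis. For a set $A$ of features, let $v_A=\bigwedge_{j\in A}v_j$, in increasing order and with $v_\emptyset=1$. Let $1_A$ be the point of the cube with support $A$. Define
$$J_k=\operatorname{span}\{v_A:|A|=k,\ h(1_A)=1\}\subseteq{\textstyle\bigwedge^k}\mathbb R^D,\qquad q_k=\dim J_k\Big/\binom Dk .$$

**Proof of (6).** Let $\omega$ and $\omega'$ have $k$ ones, with $\omega>\omega'$ in lexicographic order. At their first difference, the same feature is answered by one in $\omega$ and by zero in $\omega'$. Thus $A_\omega$ meets $N_{\omega'}$, and $v_{A_\omega}\wedge v_{N_{\omega'}}=0$. On the other hand, $v_{A_\omega}\wedge v_{N_\omega}\ne0$.

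Identifying $\bigwedge^D\mathbb R^D$ with $\mathbb R$, the matrix $(v_{A_\omega}\wedge v_{N_{\omega'}})_{\omega,\omega'}$ is therefore triangular and invertible. Hence the vectors $v_{A_\omega}$ are linearly independent, and so are the functionals $w\mapsto w\wedge v_{N_\omega}$ on $\bigwedge^k\mathbb R^D$.

If $C_\omega$ has type 1, then $h(1_{A_\omega})=1$, so $v_{A_\omega}\in J_k$. This gives $\dim J_k\ge n_k^1$.

If $C_\omega$ has type 0, then $h$ vanishes at the largest point of $C_\omega$, whose zero coordinates are exactly $N_\omega$. By monotonicity, every $A$ with $h(1_A)=1$ meets $N_\omega$. The corresponding functional thus vanishes on $J_k$. This gives $\dim J_k\le\binom Dk-n_k^0$.

**Monotonicity of $q$.** Fix $k<D$. Since $h$ is monotone, $v_j\wedge J_k\subseteq J_{k+1}$ for every $j$. The $v_j$ span $\mathbb R^D$, so the maps $W_i:w\mapsto e_i\wedge w$, for the standard basis vectors $e_1,\dots,e_D$, also send $J_k$ into $J_{k+1}$. Evaluating on the standard orthonormal bases of the exterior powers shows
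$$\sum_iW_i^\top W_i=(D-k)I\ \text{ on }{\textstyle\bigwedge^k}\mathbb R^D,\qquad\sum_iW_iW_i^\top=(k+1)I\ \text{ on }{\textstyle\bigwedge^{k+1}}\mathbb R^D .$$
Let $\Pi$ be the orthogonal projection onto $J_k$, and put $G=\sum_iW_i\Pi W_i^\top$. Then $0\preceq G\preceq(k+1)I$, and the range of $G$ lies in $J_{k+1}$. Therefore
$$(D-k)\dim J_k=\operatorname{tr}G\le(k+1)\dim J_{k+1},$$
which is equivalent to $q_k\le q_{k+1}$. ∎

*Proof of Theorem 1.* Write $g\in\mathcal D(D)$ as in (1), and apply Lemma 4 with $r=0$ to each tree. Adding the results gives $\bar g=B_Dq$ with $q$ nondecreasing. Conversely, if $q$ is nondecreasing, each summand of $B_Dq$ is a monotone function of $D$ features. Thus $B_Dq$ is a symmetric element of $\mathcal D(D)$. ∎

### B.2 Proof of Corollary 1

*Proof.* The function $S_d^3$ is monotone and has degree three. Also,
$$\Big(\sum_jz_j\Big)^3=6P_{d,3}+(3d-2)P_{d,1}.$$
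Let $D=d-1$. By (3), the unique preimage of this function under $B_D$ is
$$q=\frac{6d}{d-3}P_{D,3}+\frac{d(3d-2)}{d-1}P_{D,1}.$$
Since $D$ is odd, $P_{D,1}$ takes the values $\pm1$. Where $P_{D,1}=1$, the first identity in dimension $D$ gives $6P_{D,3}=6-3d$. There $q=d\big(\frac1{d-1}-\frac3{d-3}\big)<0$. Where $P_{D,1}=-1$, it has the opposite value. Hence $q$ is not nondecreasing, and $S_d^3\notin\mathcal D(d-1)$ by Theorem 1. By (1), this cone is finitely generated and therefore closed. ∎

### B.3 Proof of Theorem 2

*Proof.* **Step 1: Reduction for the lower bounds.** Choose $g_d$ in the relevant cone with $\|g_d-f_d\|^2$ within $o(1)$ of the infimum. The norms $\|g_d\|$ are bounded, because the cone contains zero. Pass to a subsequence along which the error tends to its lower limit and $\iota_dg_d$ converges weakly to some $\psi$. By Lemma 1, $M_dg_d\to M\psi$ pointwise, and
$$\lim\|g_d-f_d\|\ge\liminf\|\iota_dg_d-\iota_df_d\|\ge\|\psi-\sigma\| .$$
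We must show that $\psi$ is affine in case (a) and lies in $\mathcal K_\alpha$ in cases (b) and (c).

For any $q$, the transform $M_dB_Dq(u)$ is the Bernstein polynomial $\sum_k\binom Dkq_kp^k(1-p)^{D-k}$ at $p=p(u)$. Differentiation gives
$$(M_dB_Dq)'(u)=\cosh(u/\sqrt d)^{-(D+1)}\,\frac{D}{2^D\sqrt d}\sum_{k=0}^{D-1}\binom{D-1}k(q_{k+1}-q_k)\,e^{u(2k-D+1)/\sqrt d}.\tag{7}$$
If $q$ is nondecreasing, this equals $\cosh(u/\sqrt d)^{-(D+1)}\Lambda_\rho(u)$ for a measure $\rho\ge0$ on $[-D/\sqrt d,D/\sqrt d]$. If $D/d\to\theta$, the first factor converges locally uniformly to $e^{-\theta u^2/2}$.

**Step 2: Lower bounds in (a) and (b).** By Theorem 1, $M_dg_d=M_dB_{D_d}q$ for a nondecreasing $q$ depending on $d$. Equation (7) and Lemmas 2 and 3 give $\psi\in\mathcal K_\alpha$ in case (b). In case (a), they apply with $\alpha=0$, and the limiting measure is concentrated at zero. By (2), $\psi'$ is then constant.

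**Step 3: Lower bound in (c).** Fix $\epsilon>0$ with $\alpha+3\epsilon<1$, and put $D=\lfloor(\alpha+3\epsilon)d\rfloor$. Write $g_d$ as in (1), and abbreviate $m_h=M_dh$. Each $m_h$ is nondecreasing. For fixed $a<b$,
$$\sum_hw_h\big(m_h(b)-m_h(a)\big)=M_dg_d(b)-M_dg_d(a)=O(1).\tag{8}$$
Call $h$ *low* if $m_h(0)\le2^{-\epsilon d}$, *high* if $1-m_h(0)\le2^{-\epsilon d}$, and *central* otherwise. Fix $u$ and let $d$ be large.

For a low tree, $m_h(u)\le e^{|u|\sqrt d}2^{-\epsilon d}\le2^{-\epsilon d/2}$. Inequality (5) then gives
$$m_h(u+1)-m_h(u)\ge(2^{\epsilon\sqrt d/2}-1)\,m_h(u).$$
By (8), $\sum_{\rm low}w_hm_h(u)\to0$. The reflected tree $1-h(\mathbf 1-x)$ is monotone and has transform $1-m_h(-u)$. The same argument therefore gives $\sum_{\rm high}w_h(1-m_h(u))\to0$.

For a central tree with $m_h(0)\le1/2$, inequality (5) gives
$$m_h(1)-m_h(0)\ge m_h(0)\,(2^{1/\sqrt d}-1)\ge2^{-\epsilon d}\,\frac{\log2}{\sqrt d}.$$
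If $m_h(0)>1/2$, reflection gives the same bound for $m_h(0)-m_h(-1)$. By (8),
$$\sum_{\rm central}w_h=O(\sqrt d\,2^{\epsilon d}).$$

Apply Lemma 4 to each central tree to obtain a nondecreasing $q^h$. The leaves of $h$ deeper than $D$ have total uniform probability at most $L_d2^{-D}$. Hence
$$\sum_{\rm central}w_h\,|m_h(u)-M_dB_Dq^h(u)|\le O(\sqrt d\,2^{\epsilon d})\,L_d2^{-D}e^{|u|\sqrt d}\le2^{-2\epsilon d+o(d)}.$$
The vector $q=c+\sum_{\rm high}w_h+\sum_{\rm central}w_hq^h$ is nondecreasing and does not depend on $u$. The three estimates show that $M_dB_Dq\to M\psi$ pointwise. By (7) and Lemma 3, $M\psi\in\mathcal F_{\alpha+3\epsilon}$.

This holds for all small $\epsilon$. Applying Lemma 3 to the constant sequence $F_m=M\psi$, with $\epsilon_m\downarrow0$, gives $M\psi\in\mathcal F_\alpha$. Thus $\psi\in\mathcal K_\alpha$ by Lemma 2.

**Step 4: Upper bounds.** In case (a), use $\mathbb E\sigma(Z)+\mathbb E[Z\sigma(Z)]S_d$. Its slope is nonnegative, so it is a sum of monotone stumps.

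In cases (b) and (c), let $\mathcal A$ be the set of norm limits of $\iota_dg_d$, where each $g_d$ is symmetric and belongs to the relevant cone. This is a closed convex cone containing the constants. For such a sequence with limit $\psi$, Lemma 1 gives $\|g_d-f_d\|\to\|\psi-\sigma\|$. It remains to show $\mathcal K_\alpha\subseteq\mathcal A$.

Put $\psi_t(s)=\int_0^s\varphi_{1-\alpha}(y-t)/\varphi(y)\,dy$. Every $\psi\in\mathcal K_\alpha$ equals $\psi(0)+\int\psi_t\,\rho(dt)$. All $\psi_t(s)$ have the sign of $s$. By dominated convergence, restricting $\rho$ to $[-R,R]$ therefore gives functions that converge to $\psi$ in $L_2(\gamma)$ as $R\to\infty$. For $|t|\le R$, we have $|\psi_t(s)|\le C_Re^{C_R|s|}$, so $t\mapsto\psi_t$ is continuous in $L_2(\gamma)$. Approximating the integral by finite sums, we see that $\mathcal K_\alpha$ is the closed cone generated by the constants and the $\psi_t$. It suffices to show $\psi_t\in\mathcal A$.

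Suppose that $\alpha>0$. Take $D=D_d$ in (b) and $D=\lfloor\log_2L_d\rfloor$ in (c). Let $q=\mathbf 1\{S_D>b\}$ with $b=t/\sqrt\alpha$. Then $B_Dq$ belongs to the cone. By Lemma 1, $\iota_Dq\to\mathbf 1_{(b,\infty)}$. The multipliers of $\chi_{d,k}$ in (3) are at most one and tend to $\alpha^{k/2}$, so
$$\iota_dB_Dq\to O_{\sqrt\alpha}\mathbf 1_{(b,\infty)} .$$
By (4), this limit has transform $\Phi(\sqrt\alpha\,u-b)$, whose derivative is a positive multiple of $e^{-\alpha u^2/2+tu}$. By Lemma 2, the limit is a positive multiple of $\psi_t$ plus a constant.

Suppose that $\alpha=0$. Then $\psi_0(s)=s$, which is the limit given by $S_d$. For $t\ne0$, the function $\psi_t$ equals $E_t/t$ plus a constant. If $t>0$, put $a=\lfloor t\sqrt d\rfloor$. The function $\prod_{j\le a}(1+z_j)$ is a monotone tree with depth $a$ and $a+1$ leaves, so its symmetrization belongs to the cone for large $d$. Its coefficient on $\chi_{d,k}$ is $\binom ak\binom dk^{-1/2}$. This tends to $t^k/\sqrt{k!}$, and its square is at most $\binom ak(a/d)^k\le t^{2k}/k!$. Hence $E_t\in\mathcal A$. For $t<0$, the tree $-\prod_{j\le a}(1-z_j)$ with $a=\lfloor|t|\sqrt d\rfloor$ gives $-E_t\in\mathcal A$ in the same way. ∎

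### B.4 Proof of Corollary 2

*Proof.* (a) By (2), a nonconstant member of $\mathcal K_\alpha$ has a strictly positive derivative that extends to an entire function. The derivative of $s^3$ vanishes at zero. The sign function and $\max(s,0)$ have no continuously differentiable version. The derivative of the logistic function has poles at $\pm i\pi$. None of the four lies in the closed cone $\mathcal K_\alpha$.

If $L_d\le2^{\alpha d}$ along a subsequence, for some $\alpha\in(0,1)$, then Theorem 2(c) applied to $\lfloor2^{\alpha d}\rfloor$ bounds the error away from zero along it. The claim on depth follows from $\mathcal D(D)\subseteq\mathcal L(2^D)$.

(b) Here $\sigma'\varphi$ is proportional to $\varphi_{1/(1+\tau^2)}$. It is a convolution of a positive measure with $\varphi_{1-\alpha}$ if $1-\alpha\le1/(1+\tau^2)$. Comparing variances shows that this condition is also necessary.

(c) In all three cases, $(M\sigma)'$ is the convolution of $\varphi$ with a symmetric unimodal measure, so it is largest at zero. The residual of the best affine fit is $R(s)=\sigma(s)-M\sigma(0)-(M\sigma)'(0)s$. It is orthogonal to $1$ and $s$. For $t\ne0$,
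$$\langle R,E_t/t\rangle=\frac{M\sigma(t)-M\sigma(0)}t-(M\sigma)'(0)\le0 .$$
Thus $R$ has nonpositive inner product with every generator of $\mathcal K_0$ from Step 4, and it is orthogonal to the affine fit. That fit is therefore the projection of $\sigma$ onto $\mathcal K_0$. Apply Theorem 2(c) with $\max(L_d,d)$ leaves, and Theorem 2(a) with depth one. ∎

### B.5 Proof of Corollary 3

*Proof.* (a) Let $\phi(x)\in\{-1,1\}^N$ list the multilinear monomials in $z$ of degree at most three, so that $N=O(d^3)$. Then $\mathbb E\phi\phi^\top=I$ and $\phi^\top\phi=N$. By the matrix Chernoff bound (Tropp, 2012), the empirical mean $\widehat G$ of $\phi\phi^\top$ satisfies $\widehat G\succeq I/2$ with probability at least $1-Ne^{-n/(8N)}\to1$. We work on this event. Every leaf of every tree of depth three then contains a training point, because its indicator is a nonzero polynomial of degree at most three.

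Regard the leaf indicators of each tree partition as one block of linear features. For least squares with finitely many blocks of full column rank, greedy block-wise boosting with $\nu\in(0,1]$ drives the loss geometrically to its minimum over their joint span (Schulte and Rügamer, 2025, Corollary 2). Here that span consists of all polynomials of degree at most three. Since $\widehat G$ is invertible, the iterates converge to the unique least squares polynomial $\hat g$. The target lies in the span, so the expected error given the features is $\operatorname{tr}(\widehat G^{-1})/n\le2N/n$.

(b) Each tree has at most $n$ leaves, so $\hat g\in\mathcal L(\lfloor2^{\alpha d}\rfloor)$. By Theorem 2(c) and Corollary 2(a), we can take $c_\alpha=\frac12\operatorname{err}(s^3,\mathcal K_\alpha)$. ∎

### B.6 Proof of Theorem 3

*Proof.* **Upper bound.** By adjusting the constant, we may assume $L\ge2^d$. Let $m\ge1$ be the largest integer with $2(m+1)^{d-1}\le L$. For $V$ uniform on $[0,1)^d$, define the random rounding
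$$R_V(x)_j=\lceil mx_j-V_j\rceil/m .$$
The function $f\circ R_V$ is monotone and constant on the cells of a grid with at most $m+1$ intervals per axis. The indicator of each of its upper level sets is a monotone tree with at most $2(m+1)^{d-1}$ leaves: split the first $d-1$ coordinates completely, and then the last coordinate once. Hence $f\circ R_V\in\mathcal L(L)$, and its mean over $V$ lies in the closure of this convex set.

We have $\mathbb ER_V(x)=x$, and each coordinate moves by at most $1/m$. The Lipschitz bound for $\beta=1$, or Taylor's formula for $\beta>1$, gives $|\mathbb Ef(R_V(x))-f(x)|\le Cm^{-\beta}$. Since $m\asymp L^{1/(d-1)}$, the upper bound follows.

**Lower bound.** Let $\xi$ be the smallest positive multiple of $4\pi$ with $\xi^{d-1}\ge4^{d+1}dL$. Then $\xi\asymp L^{1/(d-1)}$. Put $Q=[\frac14,\frac34]^d$, $Q^-=[0,\frac14]^d$ and $Q^+=[\frac34,1]^d$, and define
$$\Theta(g)=\int_Qg(x)\sin(\xi|x|)\,dx,\qquad\Delta(g)=4^d\Big(\int_{Q^+}g-\int_{Q^-}g\Big).$$
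The integral of $e^{i\xi|x|}$ over a box factorizes over the coordinates. It is at most $(2/\xi)^d$ in absolute value, and over $Q$ it is zero.

Let $T$ be a monotone tree with at most $L$ leaves. On $Q$,
$$0\le T-T(\tfrac14\mathbf 1)\le T(\tfrac34\mathbf 1)-T(\tfrac14\mathbf 1)\le\Delta(T).$$
Summing over the leaves gives $\Theta(T)\le L(2/\xi)^d\Delta(T)$. The linear functional
$$\Psi=\Theta-L(2/\xi)^d\Delta$$
is therefore nonpositive on all of $\mathcal L(L)$. Our choice of $\xi$ ensures $L(2/\xi)^d\le2^{-d-2}/(d\xi)$, which also implies $|\Psi(g)|\le2^d\|g\|$ for all $g$.

Let $\vartheta_L(s)=s+\sin(\xi s)/\xi$, and consider the monotone function $f_L(x)=\vartheta_L(|x|)$. Since $d\ge2$, integration over another coordinate shows $\Theta(x_j)=0$ for each $j$. Hence
$$\Theta(f_L)=\xi^{-1}\int_Q\sin^2(\xi|x|)\,dx=2^{-d-1}/\xi .$$
Also $\Delta(f_L)\le f_L(\mathbf 1)-f_L(0)=d$, so $\Psi(f_L)\ge2^{-d-2}/\xi$. For every $g\in\mathcal L(L)$, it follows that
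$$\|f_L-g\|\ge2^{-d}\,\Psi(f_L-g)\ge2^{-2d-2}/\xi .$$
Since $0\le f_L\le d$ and $\nabla f_L=(1+\cos(\xi|x|))\mathbf 1$, the function $f_L/(2d\xi^{\beta-1})$ belongs to $\mathcal M^\beta$. Its squared distance from the cone is at least a constant times $\xi^{-2\beta}\asymp L^{-2\beta/(d-1)}$.

**One target for all $L$.** The map $x\mapsto|x|$ sends the cubes $Q_L=4^{-L}[1,2]^d$ onto the disjoint intervals $I_L=4^{-L}[d,2d]$. Choose smooth functions $\eta_L\ge0$ with disjoint compact supports and $\eta_L=1$ on $I_L$. Put
$$\zeta_L(s)=a_L\,\eta_L(s)\,\vartheta_L'(4^Ls-d),$$
with $a_L>0$ so small that $\|\zeta_L\|_{C^L}\le2^{-L}$. Then $f(x)=\int_0^{|x|}\sum_L\zeta_L$ is monotone and infinitely differentiable. On $Q_L$, it is a constant plus a positive multiple of $f_L(4^Lx-\mathbf 1)$. Restricting a monotone tree to $Q_L$ and rescaling gives a monotone tree with no more leaves. The lower bound for $f_L$ thus yields $\operatorname{err}(f,\mathcal L(L))>0$. ∎

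### B.7 Proof of Corollary 4

*Proof.* The minimax risk over a fixed multiple of $\mathcal H^\beta$ has order $n^{-2\beta/(2\beta+d)}$ (Stone, 1982; Györfi et al., 2002). The class $\mathcal M^\beta$ contains $(|x|+u(x))/(2d)$ for every $u\in\mathcal H^\beta$. This gives the first term of the lower bound, and Theorem 3 gives the second.

For the upper bound, let $\tilde f$ be a rate-optimal estimator over $\mathcal H^\beta$, and let $\Pi$ be the metric projection onto the closure of $\mathcal L(L)$. Since $\Pi$ is nonexpansive,
$$\|\Pi\tilde f-f\|\le\|\tilde f-f\|+\operatorname{err}(f,\mathcal L(L))^{1/2}.$$
Take $\hat g$ to be the first element of a fixed dense sequence in $\mathcal L(L)$ within distance $1/n$ of $\Pi\tilde f$, and apply Theorem 3. ∎

### B.8 Proof of Proposition 1

*Proof.* By Step 4 of Section B.3, $\mathcal K_\alpha$ is the closed cone generated by the constants and the functions $O_{\sqrt\alpha}\mathbf 1_{(b,\infty)}$. Put
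$$c=\frac{\arcsin\sqrt\alpha}{\arcsin\alpha},\qquad\psi=c\,O_{\sqrt\alpha}\operatorname{sign}\in\mathcal K_\alpha .$$
The residual $\operatorname{sign}-\psi$ is odd, so it is orthogonal to the constants. By (4), it is also orthogonal to $\psi$. Moreover,
$$\langle\operatorname{sign}-\psi,\,O_{\sqrt\alpha}\mathbf 1_{(b,\infty)}\rangle=\int_b^\infty w\,d\gamma,\qquad w=O_{\sqrt\alpha}\operatorname{sign}-c\,O_\alpha\operatorname{sign}.$$
The function $w$ is odd, and $\int_0^\infty w\,d\gamma=0$ by the choice of $c$.

By (4), both $O_{\sqrt\alpha}\operatorname{sign}$ and $O_\alpha\operatorname{sign}$ vanish at zero, and the ratio of their derivatives decreases on $(0,\infty)$. The ratio of the functions therefore decreases as well. Thus $w$ is first positive and then negative on $(0,\infty)$, which gives $\int_b^\infty w\,d\gamma\le0$ for $b\ge0$. By oddness, the same holds for $b<0$.

Hence $\psi$ is the projection of the sign function onto $\mathcal K_\alpha$. The error is $1-\|\psi\|^2=1-c^2\frac2\pi\arcsin\alpha$, as claimed. ∎
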